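# THE UNIFORM REMAINDER IN THE SEQUENTIAL DESIGN OF EXPERIMENTS WITH AN INDIFFERENCE ZONE

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Albert [3] showed that Chernoff's bound on the expected sample size can be approached uniformly on compact sets of states, but he excluded the states at which more than one action is acceptable. We study how closely the bound can be approached when these states are included. There are finitely many experiments and actions, the model is smooth, and the states form a compact subset of Euclidean space.

Let the probability of error be at most $e^{-L}$. The excess over the bound can always be made $O(L^{2/3})$ uniformly. When the ties between actions are nondegenerate, a condition on the Fisher information decides whether the order $L^{2/3}$ is unavoidable or $O((L\log L)^{1/2})$ is possible, and a Gaussian game gives the coefficient of $L^{2/3}$. Sampling rules which do not depend on $L$ do far worse. If the optimal design jumps at a transversal tie, an integral test determines their attainable excess: $L/\log L$ is possible and $L/(\log L)^{1+\epsilon}$ is not.

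**1. Introduction.** In the theory of Chernoff [6] and Albert [3], the statistician estimates the state of nature and then performs the experiments which would most quickly refute the opposite hypothesis. In an indifference zone he may refute either hypothesis, and the two tasks may call for different experiments. He must decide what to prove before he knows which proof is shorter. Albert's Theorem 4 is uniform on compact sets outside the zone, and his first concluding remark doubts that his procedures are optimal inside it.

Our prototype is the following problem. Two normal variables have unit variance and means $\theta_1,\theta_2\in[-1,2]$, and at least one mean is known to be at least $\frac12$. One variable is observed at each trial. It is required to name a variable whose mean is positive.

Kiefer and Sacks [13] developed a first-order theory which allows indifference regions. Degenne and Koolen [7] found the first-order constant for problems with several correct answers. They observed that mixing the designs for different answers is wasteful, and attained the constant at each fixed state. Garivier and Kaufmann [10] treated the selection of a nearly best population, and [16] gives nonasymptotic bounds whose remainders depend on the state.

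When the correct answer is unique, square-root remainders, up to logarithms, were obtained for exponential families in [8]. Second-order terms for finitely many states are studied in [12], [14] and [17]. The second-order problem with design is among the open questions of [9].

To our knowledge, the best remainder that holds *uniformly across an indifference zone* has not been determined. The effects found here require infinitely many states, since they occur at states which approach a tie as the error probability tends to zero.

**2. The cost of a tie.** This section is heuristic. In the prototype, proving that $\theta_a>0$ takes about $2L/\theta_a^2$ observations on variable $a$. Suppose that the means are nearly equal. After $n$ observations on each variable, their difference is known to within $n^{-1/2}$, so choosing the wrong variable costs about $Ln^{-1/2}$ observations. The $n$ observations on the abandoned variable are also lost. The sum is least when $n$ is of order $L^{2/3}$.

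This loss disappears if the comparison can be made with experiments that will be needed whichever action is chosen. The two resulting exponents resemble those of partial monitoring [4].

A rule which does not know $L$ has a further difficulty. It must keep its sampling proportions nearly optimal at all times. Near a tie it must sometimes change from one design to another, and it is inefficient while doing so. All that it can do is make the time of the change unpredictable.

**3. General formulation.** The set of states $\Theta\subset\mathbb R^d$ is compact. There are $M$ experiments. Experiment $e$ yields independent observations $Y_{e1},Y_{e2},\dots$ with density $f(y,\theta,e)$, and the $M$ sequences are independent.

The set $\mathcal A$ of actions is finite. Action $a$ is *wrong* on a nonempty closed set $\Omega_a\subset\Theta$, and $\bigcap_a\Omega_a$ is empty. With two actions, the complement of $\Omega_1\cup\Omega_2$ is the indifference zone.

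A procedure chooses experiments sequentially, possibly at random, stops after $N<\infty$ trials, and takes an action. Its vector of counts is $\mathbf N=(N_e)$. It has *level* $c$ if its action is wrong with probability at most $c$ under every state. Put
$$L=\log(1/c),\qquad w=(L\log L)^{1/2}.$$

For $x\in[0,\infty)^M$ write $|x|=\sum x_e$. A *design* is such a vector $\lambda$ with $|\lambda|=1$. Let $I(\theta,\varphi,e)$ be the Kullback–Leibler number, and define
$$\Psi_a(\theta,x)=\min_{\varphi\in\Omega_a}\sum_e x_eI(\theta,\varphi,e),\qquad G_a(\theta,t)=\min\{|x|:x\ge t,\ \Psi_a(\theta,x)\ge1\}.$$
The minimum of the empty set is $\infty$. Thus $G_a(\theta,t)$ is the cost, in units of $L$, of establishing $a$ when $t$ has already been spent.

The function $\Psi_a$ is nondecreasing, concave and homogeneous in $x$. The function $G_a$ is nondecreasing and convex in $t$, and
$$G_a(\theta,t+t')\le G_a(\theta,t)+|t'|.\tag{3.1}$$
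Let
$$T_a(\theta)=G_a(\theta,0)=1/\max_\lambda\Psi_a(\theta,\lambda),\qquad T(\theta)=\min_aT_a(\theta).$$
A maximizing $\lambda$ is *optimal for* $a$. Chernoff's bound is $LT(\theta)$. With two actions and $\theta$ outside the zone, $1/T(\theta)$ is Albert's $I(\theta)$.

Let $\mathcal A(\theta)$ be the set of actions with $T_a(\theta)=T(\theta)$. We call $\theta$ a *tie* if this set has at least two members. For compact $K\subset\Theta$, our object is
$$\Delta_K(c)=\inf\ \sup_{\theta\in K}\,[E_\theta N-LT(\theta)],$$
where the infimum is over procedures of level $c$.

This also describes Albert's risk, with cost $c$ per trial, if the regret for a wrong action is bounded above and away from zero. A procedure of level $c$ has risk $cE_\theta N+O(c)$. Conversely, a procedure whose risk is uniformly $O(cL)$ has level $O(cL)$, and this changes the bound by only $O(\log L)$.

**4. The main theorems.** All four theorems assume A1 and A2 below. Theorem 1 needs nothing more and gives $\Delta_\Theta(c)=O(L^{2/3})$.

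Theorems 2 and 3 concern *regular* ties. If none of them is *blocked*, the remainder is $O(w)$. A blocked tie forces the order $L^{2/3}$. Theorem 3 also identifies the coefficient contributed by each regular tie.

Theorem 4 is the integral test for sampling rules which do not depend on $c$. Its negative half assumes a *split* tie.

**5. The assumptions.** The letters $C$ and $b$ denote positive constants which do not depend on $\theta$ or $c$, and $c$ is taken sufficiently small. Minimizers over compact sets are chosen measurably.

A1: On an open set $U\supset\Theta$ the densities are positive, and $\log f$ is twice continuously differentiable in $\theta$. A function $D_e(y)$ bounds these first and second derivatives and the ratios
$$|\log f(y,\theta,e)-\log f(y,\varphi,e)|/\|\theta-\varphi\|,\qquad\theta,\varphi\in U,$$
and $\sup_{\theta\in U}E_\theta\exp(bD_e)<\infty$.

A2: The Hellinger distances $\mathrm{Hel}_e(\theta,\varphi)=\|f^{1/2}(\cdot,\theta,e)-f^{1/2}(\cdot,\varphi,e)\|_2$ satisfy $\sum_e\mathrm{Hel}_e(\theta,\varphi)\ge b\|\theta-\varphi\|$ on $\Theta$.

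No single experiment is required to identify the state. Let $F_e(\theta)$ be the Fisher information matrix of $e$.

DEFINITION. A tie $\theta_0$ is *regular* if it is interior to $\Theta$ and satisfies R1–R3.

R1: The functions $T_a$, $a\in\mathcal A(\theta_0)$, are twice continuously differentiable near $\theta_0$. Their gradients $v_a$ at $\theta_0$ are affinely independent.

R2: For each $a\in\mathcal A(\theta_0)$ there is a vector $r_a$ such that
$$G_a(\theta,t)=T_a(\theta)+r_a\cdot t+o(|t|)\quad\text{as }(\theta,t)\to(\theta_0,0).$$
Moreover, if $S_a=\{e:r_{ae}=0\}$, there is a $\kappa>0$ such that $G_a(\theta,\kappa1_{S_a})=T_a(\theta)$ for $\theta$ near $\theta_0$.

R3: For each set $S$ of experiments, $\sum_{e\in S}F_e(\theta)$ has constant rank near $\theta_0$.

R1 says that the tie is transversal. R2 is a form of strict complementarity: $S_a$ consists of the experiments used in establishing $a$, and $r_{ae}\in[0,1]$ is the fraction of an observation on $e$ which is wasted.

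For every $\delta>0$ there is a neighborhood of $\theta_0$ on which
$$G_a(\theta,t)\ge T_a(\theta)+(1-\delta)\,r_a\cdot t\quad\text{for all }t\ge0.\tag{5.1}$$
To see this, set the coordinates in $S_a$ equal to zero, apply R2 for small $t$, and use convexity along rays.

DEFINITION. For $B\subset\mathcal A(\theta_0)$, let $S(B)=\bigcap_{a\in B}S_a$. A regular tie is *blocked* if there is a set $B$ with at least two members such that none of the differences $v_a-v_{a'}$, for distinct $a,a'\in B$, lies in the range of $\sum_{e\in S(B)}F_e(\theta_0)$.

With two actions, a tie is blocked when $T_1-T_2$ is not locally estimable from the experiments which the two designs share.

DEFINITION. An interior tie $\theta_0$ is *split* if it satisfies R1 and $\mathcal A(\theta_0)$ can be divided into two nonempty classes so that no design is optimal at $\theta_0$ for an action of each class.

**6. What every procedure must observe.** Write $\ell_{\varphi\varphi'e}=\log[f(\cdot,\varphi,e)/f(\cdot,\varphi',e)]$, and put
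$$d_e(\theta,\theta')=\sup_{\varphi,\varphi'\in\Theta}|(E_\theta-E_{\theta'})\ell_{\varphi\varphi'e}|.$$

LEMMA 1. (a) *We have*
$$|I(\theta,\varphi,e)-I(\theta',\varphi,e)|\le2d_e(\theta,\theta')\le C\|\theta-\theta'\|.$$
*Also $I(\theta,\varphi,e)$ is Lipschitz in $\varphi$ and is at most $C\|\theta-\varphi\|^2$. Each $1/T_a$ is Lipschitz, and $T$ is bounded above and away from zero.*

(b) *From $n$ observations on each experiment one can form an estimate $\tilde\theta\in\Theta$ with $P_\theta[\|\tilde\theta-\theta\|>y]\le Ce^{-bny^2}$ for all $y>0$.*

(c) *Let $\mathcal G_\theta$ be the event that, for all $e$ and all $n\le L^2$,*
$$\sup_{\varphi,\varphi'\in\Theta}\Big|\sum_{i\le n}\ell_{\varphi\varphi'e}(Y_{ei})-nE_\theta\ell_{\varphi\varphi'e}\Big|\le C_0[\max(n,\log L)\log L]^{1/2}.\tag{6.1}$$
*For a suitable $C_0$, $P_\theta(\mathcal G_\theta)\ge1-L^{-3}$.*

PROOF. (a) Omitting $e$, we have
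$$I(\theta,\varphi)-I(\theta',\varphi)=(E_\theta-E_{\theta'})\ell_{\theta\varphi}-I(\theta',\theta),\qquad 0\le I(\theta',\theta)\le(E_{\theta'}-E_\theta)\ell_{\theta'\theta}.$$
This gives the first inequality. By A1 and the Schwarz inequality,
$$|(E_\theta-E_{\theta'})\ell_{\varphi\varphi'}|\le C\|\varphi-\varphi'\|\,\mathrm{Hel}(\theta,\theta').$$
Since $\mathrm{Hel}^2\le I$, it follows that $\mathrm{Hel}(\theta,\theta')\le C\|\theta-\theta'\|$. The bounds on $d_e$ and $I$ follow. The Lipschitz property in $\varphi$ is immediate from A1. Finally, $1/T$ is continuous, and it is positive by A2, because each state lies outside some closed set $\Omega_a$.

(b) Take one observation on each experiment as a unit. By A2 and the proof of (a), the Hellinger distance of this model is equivalent to Euclidean distance. Hence every Hellinger ball is covered by a bounded number of balls of half its radius. For such a model, the theorem of Le Cam and Birgé [5] gives an estimate from $n$ units whose Hellinger error exceeds $y$ with probability at most $Ce^{-bny^2}$.

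(c) Apply Bernstein's inequality on an $L^{-3}$-net of $\Theta$, which has polynomially many points. Except with probability $o(L^{-3})$, all the $D_e(Y_{ei})$ with $i\le L^2$ are at most $C\log L$. This extends the bound from the net to $\Theta$. ∎

From now on, $H=1+\max T$.

LEMMA 2. *Let a procedure have level $c$. With $P_\theta$-probability at least $1-2L^{-3}$, either $N>2HL$ or its action $a$ satisfies $\Psi_a(\theta,\mathbf N)\ge L'$, where $L'=L-Cw$. In the latter case,*
$$N\ge L'G_a(\theta,\mathbf N/L')\ge L'T_a(\theta).\tag{6.2}$$

PROOF. We change measure as in Lemma 14 of [3]. For $\varphi\in\Omega_a$, consider the event that $a$ is taken while the final log likelihood ratio of $\theta$ to $\varphi$ is below $L-(d+4)\log L$. Its $P_\theta$-probability is at most $e^LL^{-d-4}c=L^{-d-4}$.

Exclude these events for every $a$ and every $\varphi$ in a $(1/L)$-net of $\Omega_a$ with $O(L^d)$ points. If $\mathcal G_\theta$ holds and $N\le2HL$, then $\sum N_eI(\theta,\varphi,e)\ge L-Cw$ on the net. Lemma 1(a) extends this to $\Omega_a$. ∎

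**7. Completing a proof once it has been chosen.** Let $\Gamma$ be a $(1/L)$-net of $\Theta$ with $O(L^d)$ points. We say that $a$ *passes* at a given trial if the average of the likelihood over $\Gamma$ is at least $2/c$ times its supremum over $\Omega_a$.

LEMMA 3. (a) *The probability that a wrong action ever passes is at most $c/2$.*

(b) *Given $C'$, there is a $C$ such that, on $\mathcal G_\theta$, action $a$ passes whenever the counts $n$ satisfy $|n|\le C'L$ and $\Psi_a(\theta,n)\ge L+Cw$.*

(c) *There is a "reserve decision," based on the first $\lceil CL\rceil$ observations on each experiment, which is wrong with probability at most $c/2$.*

PROOF. Under $\varphi$, the average likelihood divided by the likelihood at $\varphi$ is a nonnegative martingale with mean one. The maximal inequality gives (a).

For (b), retain in the average only the point of $\Gamma$ nearest to $\theta$, and use (6.1).

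For (c), compactness gives $\max_a\operatorname{dist}(\theta,\Omega_a)\ge b$ on $\Theta$. Take the action for which $\Omega_a$ is farthest from $\tilde\theta$, and use Lemma 1(b). ∎

DEFINITION. An *opening* is a procedure which takes at most $L$ observations, with counts $t$, and names an action $a$. Its *waste* is
$$W=LG_a(\theta,t/L)-LT(\theta).$$

The next lemma shows that little is lost after the opening. It uses optimistic planning, as in [2] and [8], and requires neither uniqueness nor continuity of the optimal design.

LEMMA 4. *Every opening can be continued to a procedure of level $c$ such that, for all $\theta\in\Theta$,*
$$E_\theta N-LT(\theta)\le E_\theta[W;\,T_a(\theta)\le H]+CL\,P_\theta[T_a(\theta)>H]+Cw.$$

PROOF. Let $k=\lceil L^{1/2}\rceil$. Take $k$ more observations on each experiment, and call the resulting counts $t'$. Then carry out $k$ rounds.

At the start of round $j$, let the counts be $n^j$. Call a state *plausible* if it satisfies (6.1), in the role of $\theta$, at $n=n_e^j$ for every $e$. Choose a plausible state $\theta^j$ and a vector $x^j$ so as to minimize $|x^j|$ subject to
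$$x^j\ge t',\qquad\Psi_a(\theta^j,x^j)\ge L,\qquad|x^j|\le3HL.$$
Perform each experiment $e$ exactly $\lceil(x_e^j-t_e')/k\rceil$ times.

After the last round, perform each experiment $\lceil C_1w\rceil$ more times, and take action $a$ if it passes. If it does not pass, or if some minimization was infeasible, collect the observations needed for the reserve decision and use that. The procedure has level $c$, and $N\le CL$ surely.

Suppose that $\mathcal G_\theta$ holds and $T_a(\theta)\le H$. Then $\theta$ is always plausible, and $LG_a(\theta,t'/L)\le3HL$ by (3.1). Hence every minimization is feasible, and $|x^j|\le LG_a(\theta,t'/L)$. The counts $n$ after the last round satisfy
$$n\ge k^{-1}\sum_jx^j,\qquad|n|\le LG_a(\theta,t/L)+2Mk.\tag{7.1}$$

Since $\theta$ and $\theta^j$ are both plausible, $d_e(\theta,\theta^j)\le C(\log L/n_e^j)^{1/2}$. Concavity and Lemma 1(a) give
$$\Psi_a(\theta,n)\ge L-C(\log L)^{1/2}\sum_e\sum_j\frac{x_e^j/k}{(n_e^j)^{1/2}}.$$
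Now $x_e^j/k\le t'_e/k+n_e^{j+1}-n_e^j$. Also $n_e^j\ge t_e'\ge k$, so that $n_e^{j+1}\le Cn_e^j$. The inner sum is therefore at most $(t'_e)^{1/2}+Cn_e^{1/2}\le CL^{1/2}$. Thus $\Psi_a(\theta,n)\ge L-Cw$.

The function $\Psi_a$ is superadditive, and $\Psi_a(\theta,\mathbf 1)\ge1/H$. The final observations therefore raise it by at least $C_1w/H$. For a large $C_1$, action $a$ passes. The conclusion follows from (7.1) and Lemma 1(c). ∎

THEOREM 1. *Under A1 and A2, every nonempty compact $K\subset\Theta$ satisfies*
$$-Cw\le\Delta_K(c)\le CL^{2/3}.$$

PROOF. The lower bound follows from Lemma 2. For the upper bound we use a preliminary sample, as in [13]. Open with $\lceil L^{2/3}\rceil$ observations on each experiment, and name some $a\in\mathcal A(\tilde\theta)$. Then $1/T_a(\theta)\ge1/T(\theta)-C\|\tilde\theta-\theta\|$.

Except with probability $C\exp(-bL^{2/3})$, we have $T_a(\theta)\le H$ and $W\le|t|+CL\|\tilde\theta-\theta\|$. Since $E_\theta\|\tilde\theta-\theta\|\le CL^{-1/3}$, Lemma 4 gives the result. ∎

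**8. Ties which are not blocked.** When no tie is blocked, the competing actions can be eliminated one at a time. Each comparison uses only experiments which all the remaining actions need.

THEOREM 2. *Let $O\subset\Theta$ be open in $\mathbb R^d$. Suppose that every tie in $O$ is regular and that none is blocked. Then $\Delta_K(c)=O(w)$ for every nonempty compact $K\subset O$.*

PROOF. About each tie $\theta_0\in K$, choose a ball in $O$ so small that the following hold on its closure.

(i) Actions outside $\mathcal A(\theta_0)$ have $T_a\ge T+b$.

(ii) The gradients in R1 remain affinely independent, and the ranks in R3 are constant.

(iii) The second part of R2 holds, and (5.1) holds with $\delta=\frac12$.

By (iii), the sets $S_a$ at any other tie in the ball agree with those at $\theta_0$. The ties in $K$ form a compact set, so finitely many of the concentric open balls of half the radius cover them. Take a common $\kappa\le1/(2M)$.

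Put $\rho=(w/L)^{1/2}$, and open with $\lceil w\rceil$ observations on each experiment. Except with probability $O(L^{-3})$ we have $\|\tilde\theta-\theta\|\le C\rho$. We argue on this event, with $\theta\in K$. If a step described below is impossible, the opening stops and names any action.

For a large $C_2$, the set
$$B=\{a:T_a(\tilde\theta)\le T(\tilde\theta)+C_2\rho\}$$
contains $\mathcal A(\theta)$, and all its members satisfy $T_a(\theta)\le T(\theta)+C\rho\le H$. If $B$ has one member, name it. Otherwise, by compactness, $\tilde\theta$ lies in one of the smaller balls when $c$ is small, and $B\subset\mathcal A(\theta_0)$ for its center $\theta_0$.

*One elimination.* By (ii), the differences of the $T_a$, $a\in\mathcal A(\theta_0)$, define a map with surjective derivative. Hence there is a point $\theta_B$ within $C\rho$ of $\tilde\theta$ at which $T_a-T$ vanishes for $a\in B$ and is the same as at $\tilde\theta$ for the other members of $\mathcal A(\theta_0)$.

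The point $\theta_B$ is a tie in $O$, so it is not blocked. There are therefore distinct $a,a'\in B$ and a vector $z$ with
$$\nabla(T_a-T_{a'})(\theta_B)=\sum_{e\in S(B)}F_e(\theta_B)z.$$
Since the rank is constant, we may take $\|z\|\le C$.

Take $\lfloor\kappa L/|\mathcal A|\rfloor$ new observations on each $e\in S(B)$. Let $\bar s_e$ be the average of their scores at $\theta_B$, and put $X=\sum_ez\cdot\bar s_e$. By A1 and Taylor's formula,
$$E_\theta\bar s_e=F_e(\theta_B)(\theta-\theta_B)+O(\rho^2).$$
Given the past, $X$ thus has mean $T_a(\theta)-T_{a'}(\theta)+O(\rho^2)$ and variance $O(1/L)$.

Delete $a$ from $B$ if $X>0$, and delete $a'$ otherwise. The minimum of $T_a(\theta)$ over $B$ rises by at most $|X-T_a(\theta)+T_{a'}(\theta)|$, whose expectation is $O(\rho^2)$.

Repeat this step until a single action $a$ remains, and name it. Every observation after the preliminary sample was made on an experiment in $S_a$, and there were at most $\kappa L$ on each. By R2 and (3.1),
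$$W\le M\lceil w\rceil+L[T_a(\theta)-T(\theta)].$$
The expectation of the right side is $O(w+L\rho^2)=O(w)$. Apply Lemma 4. ∎

**9. The coefficient of $L^{2/3}$.** With each regular tie $\theta_0$ we associate a game. Write $F_e=F_e(\theta_0)$. Nature chooses $h\in\mathbb R^d$. A step of length $s$ on experiment $e$ yields an independent normal vector with mean $sF_eh$ and covariance $sF_e$.

A *strategy* fixes $s>0$, takes a bounded number of steps, sequentially and possibly at random, and names some $a\in\mathcal A(\theta_0)$. If $t_e$ is the total time spent on $e$, the loss is
$$\Lambda(a,t,h)=v_a\cdot h-\min_{a'}v_{a'}\cdot h+r_a\cdot t.$$
Define
$$V(\theta_0)=\sup_{R>0}\ \inf_{\text{strategies}}\ \sup_{\|h\|\le R}E_h\Lambda.$$
Related Gaussian sampling problems are studied in [1]. In the present game, the price of an observation depends on the action eventually named.

LEMMA 5. (a) *If $\theta_0$ is blocked, then $V(\theta_0)>0$.*

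(b) *Suppose that $\mathcal A(\theta_0)=\{1,2\}$, and let*
$$\chi=\max\{[(v_1-v_2)\cdot h]^2:\ h^{\mathsf T}F_eh\le r_{1e}+r_{2e}\text{ for all }e\}.$$
*Then $\frac18\chi^{1/3}\le V(\theta_0)\le\frac35\chi^{1/3}$.*

PROOF. (a) Let $B$ be a set as in the definition of a blocked tie. The projections $p_a$ of the $v_a$, $a\in B$, on the null space of $\sum_{e\in S(B)}F_e$ are distinct.

By affine independence, the numbers $v_a\cdot h_0$ can be prescribed up to a common constant. Make them $\frac12\|p_a\|^2$ for $a\in B$, and very large otherwise. For $j\in B$ put $h_j=h_0-p_j$. Then
$$(v_a-v_j)\cdot h_j=\tfrac12\|p_a-p_j\|^2\qquad(a\in B).$$
Thus under $h_j$ every action other than $j$ loses at least some $\gamma>0$. The experiments in $S(B)$ do not distinguish the $h_j$.

Follow a strategy until it stops, or until it is about to make its total time outside $S(B)$ exceed a number $\tau$. Assign a label $j\in B$ as follows. In the first case, choose $j$ different from the action named. In the second case, some $e\notin S(B)$ will have $t_e>\tau/M$; choose $j$ with $r_{je}>0$. In either case, the label $j$ entails under $h_j$ a loss of at least $\min(\gamma,b\tau)$.

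The Kullback–Leibler numbers between the laws of the label are at most $C\tau$. For a small $\tau$, Pinsker's inequality gives $\sum_jP_{h_j}[\text{label}=j]\ge\frac12$. This proves (a).

(b) For the lower bound we may assume $\chi>0$. Let $h$ attain the maximum. Apply the same argument to the two states $\pm\gamma\chi^{-1/2}h$, following the strategy until it stops or is about to make $(r_1+r_2)\cdot t$ exceed $2\gamma$. In the latter case choose a label $j$ for which $r_j\cdot t$ will exceed $\gamma$.

The label $j$ entails a loss of at least $\gamma$ under the state which favors $j$. The Kullback–Leibler number is at most $4\gamma^3/\chi$. Hence
$$V\ge\tfrac12\gamma\,[1-(2\gamma^3/\chi)^{1/2}].$$
Take $\gamma^3=2\chi/25$.

For the upper bound, put $q_e=r_{1e}+r_{2e}$. By A2, $\sum F_e$ is nonsingular. The duality of seminorms, as in Elfving's theorem, gives
$$\chi^{1/2}=\inf\Big\{\sum q_e^{1/2}\|z_e\|:\ v_1-v_2=\sum F_e^{1/2}z_e\Big\}.$$
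Take nearly minimizing $z_e$. Spend time proportional to $\|z_e\|q_e^{-1/2}$ on $e$, or a very long time if $q_e=0$. For any $y>0$, and up to arbitrarily small errors, this gives an unbiased normal estimate of $(v_1-v_2)\cdot h$ with variance at most $1/y$, at a cost of at most $y\chi$.

Choose the action by the sign of this estimate. The standard normal distribution function $\Phi$ satisfies $\sup_{x>0}x\Phi(-x)<0.17$. Hence $V\le\inf_y(y\chi+0.17y^{-1/2})\le\frac35\chi^{1/3}$. ∎

Write $u=L^{-1/3}$.

LEMMA 6. *Let $\zeta_c$ tend to an interior point $\theta_0$ of $\Theta$, and fix $s$, $R$ and $e$. Consider $\lceil sL^{2/3}\rceil$ observations on $e$ under $\zeta_c+ug$, and one step of length $s$ on $e$ under $h=g$. Each can be simulated from the other, without knowledge of $g$, with an error in total variation which tends to zero uniformly for $\|g\|\le R$.*

PROOF. By A1, Taylor's formula and the central limit theorem, the likelihood ratios for any finite set of values of $g$ converge jointly in law to those of the normal family. For a finite parameter set, this is equivalent to convergence in Le Cam's distance [15], which is the assertion for that set. By Lemma 1(a), both families are equicontinuous in $g$ in total variation. A fine finite net of the ball therefore suffices. ∎

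We also need a way of keeping the loss bounded. By Lemma 1(a), a single constant $\beta$ bounds $\|v_a-v_{a'}\|$ at all regular ties. Given $R>0$ and $\delta\in(0,1)$, put $Q=3\beta R/\delta$, so that
$$Q+\beta R\le(1+\delta)(Q-\beta R).\tag{9.1}$$
Given numbers $o_a\ge0$ whose minimum is zero, let $\omega(a,t)=o_a+r_a\cdot t$.

To *truncate* a strategy, stop it just before any step which would make $\min_a\omega(a,t)>Q$. If it is stopped in this way, or if its own action has $\omega>Q$, name instead an action which minimizes $\omega$. The final action always has $\omega\le Q$. Whenever a change has been made, the original strategy would have ended with $\omega>Q$.

THEOREM 3. (a) *If $\theta_0$ is a regular tie in the interior of $K$, then*
$$\liminf_{c\to0}L^{-2/3}\Delta_K(c)\ge V(\theta_0).$$
(b) *Suppose that all the ties in $K$ are regular. Let $V^*$ be the supremum of $V$ over them, or zero if there are none. Then*
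$$\limsup_{c\to0}L^{-2/3}\Delta_K(c)\le V^*.$$

PROOF. (a) Fix $R$ and $\delta$. Take procedures of level $c$ whose excess on $K$ is at most $D_cL^{2/3}$, and let $\theta=\theta_0+uh$ with $\|h\|\le R$.

Outside the exceptional event of Lemma 2 there are two possibilities. If $N>2HL$ or $a\notin\mathcal A(\theta_0)$, then $N-LT(\theta)\ge bL$. Otherwise (6.2), (5.1) and R1 give
$$N-LT(\theta)\ge(1-\delta)L^{2/3}\Lambda(a,u^2\mathbf N,h)-Cw.$$

Truncate the procedure, taking $o_a=0$ and measuring time in units of $L^{2/3}$ trials. Also stop it after $\lfloor2HL\rfloor$ trials. If it is so stopped, or if its action is outside $\mathcal A(\theta_0)$, again substitute a minimizer of $\omega$. The new loss is at most $Q+\beta R$. By (9.1) and the two possibilities above, its expectation is at most
$$\frac{1+\delta}{1-\delta}D_c+o(1).\tag{9.2}$$

We turn the modified procedure into a strategy with step length $\delta$. Fix an integer $m$ such that $m\delta r_{ae}>Q$ whenever $r_{ae}>0$. For each $e$, generate the first $m$ batches of $\lceil\delta L^{2/3}\rceil$ observations by Lemma 6, as they are needed.

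If more observations on $e$ are needed, spend a further time of at least $L$ on $e$. Least squares over the ball gives $\hat h$, with $\|\hat h\|\le R$ and $E\|F_e^{1/2}(\hat h-h)\|^2\le C/L$. Generate all the remaining observations on $e$ under $\theta_0+u\hat h$. By A1,
$$\mathrm{Hel}_e(\theta_0+uh,\theta_0+u\hat h)\le Cu\|F_e^{1/2}(\hat h-h)\|+Cu^2.$$
There are at most $2HL$ such observations, so their error in total variation is $O(L^{1/2}u^2)=o(1)$.

The final action $a$ has $\omega\le Q$. By the choice of $m$, a long run can therefore have occurred only on experiments with $r_{ae}=0$. On the other experiments, batching adds at most $\delta$ to each time.

Since the loss is bounded, the risk of this strategy on $\|h\|\le R$ exceeds (9.2) by at most $M\delta+o(1)$. Let $c\to0$, then $\delta\to0$, and then $R\to\infty$.

(b) By (a) and Theorem 1, applied to $\Theta$, the number $V^*$ is finite. Fix $R$ and $\delta$.

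*Claim.* For all small $c$, and every $\zeta\in\Gamma$ within $L^{-1/4}$ of $K$, there is an opening with at most $L/2$ observations which has the following property. For each $\theta=\zeta+ug\in\Theta$ within $L^{-1/4}$ of $\zeta$, its action satisfies $T_a(\theta)\le H$, and
$$u^2E_\theta W\le\begin{cases}(1+\delta)(V^*+\delta)+\delta,&\|g\|\le R,\\ Q+1+C\|g\|,&\|g\|>R.\end{cases}\tag{9.3}$$
Here $C$ depends only on the model.

If the claim is false, take a sequence of counterexamples $\zeta_c$ converging to some $\theta_0\in K$. If $\theta_0$ is not a tie, naming its optimal action at once gives $W=0$, a contradiction. Otherwise, pass to a subsequence along which the limits
$$o_a=\lim\ \min\{2Q,\ [T_a(\zeta_c)-T(\zeta_c)]/u\},\qquad a\in\mathcal A(\theta_0),$$
exist. Their minimum is zero. By R1 there is an $h_0$ with $v_a\cdot h_0=o_a+\text{constant}$.

Choose a strategy whose risk is at most $V^*+\delta$ at every $h_0+g$ with $\|g\|\le R$. At these points $|\Lambda-\omega|\le\beta R$. By (9.1), truncation multiplies the risk by at most $1+\delta$. Run the truncated strategy on real observations by means of Lemma 6, adding $sF_eh_0$ to each simulated step.

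The action named has $o_a\le Q$, and the times $t$ are bounded. By R2, uniformly for $\|\theta-\zeta_c\|\le L^{-1/4}$,
$$u^2W=[T_a(\theta)-T(\theta)]/u+r_a\cdot t+o(1).$$
For $\|g\|\le R$ this is $\Lambda(a,t,h_0+g)+o(1)$. For the remaining $g$ it is at most $\omega(a,t)+C\|g\|+o(1)$, by Lemma 1(a). Also $T_a(\theta)\le H$ for small $c$. Thus (9.3) holds along the subsequence, which proves the claim.

Now take $\lceil\delta L^{2/3}\rceil$ observations on each experiment, and let $\zeta$ be the point of $\Gamma$ nearest to $\tilde\theta$. Follow with the opening of the claim, or name any action if $\zeta$ is too far from $K$. By (3.1), the preliminary sample adds at most $M\delta+o(1)$ to $u^2W$.

For $\theta\in K$, Lemma 1(b) gives $P_\theta[\|\zeta-\theta\|>L^{-1/4}]=o(1/L)$ and $E_\theta\|g\|^2\le C/\delta$. The second line of (9.3) therefore contributes at most
$$\frac C\delta\Big(\frac{Q+1}{R^2}+\frac CR\Big).$$
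Apply Lemma 4. Let $c\to0$, then $R\to\infty$, and then $\delta\to0$. ∎

Theorems 1–3 and Lemma 5 give the classification.

COROLLARY. *Let all the ties in an open set $O\subset\Theta$ be regular. If none is blocked, then $\Delta_K(c)=O((L\log L)^{1/2})$ for every nonempty compact $K\subset O$. If one is blocked, then*
$$bL^{2/3}\le\Delta_K(c)\le CL^{2/3}$$
*for every compact $K\subset\Theta$ which contains it in its interior.*

**10. Sampling rules which do not depend on $c$.** A *fixed sampling rule* is a single rule, possibly randomized, for choosing an infinite sequence of experiments. The stopping rule and the terminal decision attached to it may depend on $c$ in any way. Chernoff's rule, Albert's rule with $\gamma_1$ held fixed, and the tracking rules of [7] and [10] are of this kind.

Let $\xi$ be a positive function on some interval $[s_0,\infty)$, with $s_0\ge1$. Suppose that $\xi(s)$ decreases to zero and that $s^{1/4}\xi(s)$ is nondecreasing. In particular, $w=o(L\xi(L))$. We call $\xi$ *attainable on* $K$ if some fixed sampling rule admits procedures of level $c$, for all small $c$, with
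$$\sup_{\theta\in K}[E_\theta N-LT(\theta)]\le CL\,\xi(L).$$

THEOREM 4. *Consider the condition*
$$\liminf_{L\to\infty}\int_{\xi(L)^{-2}}^{L}\xi(s)\,\frac{ds}s>0.\tag{10.1}$$
(a) *If (10.1) holds, then $\xi$ is attainable on $\Theta$.*

(b) *If $K$ has a split tie in its interior and $\xi$ is attainable on $K$, then (10.1) holds.*

Thus $1/\log L$ and $1/(\log L\,\log\log L)$ are always attainable. In the presence of a split tie, $(\log L)^{-1-\epsilon}$ is not attainable for any $\epsilon>0$.

PROOF. (a) We shift a schedule at random, a device familiar from search problems [11]. Choose $\gamma\in(0,1]$ below the lower limit in (10.1). The function $\sigma(n)=\int_{s_0}^n\xi(s)\,ds/s$ tends to infinity. Let $Z$ be uniform on $[0,1]$, and define $\tau_j$, $j\ge0$, by $\sigma(\tau_j)=\gamma(j+Z)$.

The trials whose indices are perfect squares run through the experiments cyclically. The other trials up to $\tau_0$ are assigned in any fixed way.

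Of the other trials in $(\tau_j,\tau_{j+1}]$, the first $M\lceil\tau_j\rceil$ are divided equally among the experiments and give an estimate $\tilde\theta$. The rest follow a design $\lambda$ which is optimal at $\tilde\theta$ for some $a\in\mathcal A(\tilde\theta)$. At each of these trials, choose the experiment which is farthest behind its quota. After $k$ of them, experiment $e$ has been performed at least $k\lambda_e-M$ times. The schedule is abandoned at $\tau_{j+1}$, whether or not it is complete.

Stop as soon as an action passes. If none has passed by trial $\lfloor L^3\rfloor$, use the reserve decision, for which the square trials have supplied enough data. This procedure has level $c$.

Let $n_0=2HL$. Let $\tau$ be the last $\tau_j$ not exceeding $n_0$, and let $\tau'$ be the next. Then $\sigma(n_0)-\sigma(\tau)$ is uniform on $[0,\gamma]$. It follows that
$$\tau\ge\xi(n_0)^{-2},\qquad E\tau\le\gamma^{-1}\int_{s_0}^{n_0}\xi(s)\,ds\le CL\xi(L).\tag{10.2}$$
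Since $\xi$ decreases, we also have
$$\xi(n_0)\log(n_0/\tau)\le\gamma\le\xi(\tau)\log(\tau'/\tau).$$
The first inequality and (10.2) give $\log(n_0/\tau)\le\tau^{1/2}$, whence $\tau\ge\frac14(\log L)^2$. The second then gives $\tau'/\tau\to\infty$, uniformly in $Z$.

The estimate made just after $\tau$ therefore satisfies $E_\theta\|\tilde\theta-\theta\|\le C\xi(L)$. For any fixed $\delta>0$, it is within $\delta$ of $\theta$ except with probability $O(L^{-3})$. Moreover, $\Psi_a(\theta,\lambda)\ge1/T(\theta)-C\|\tilde\theta-\theta\|$.

Take $\delta$ small, and suppose that $\|\tilde\theta-\theta\|\le\delta$ and that $\mathcal G_\theta$ holds. By Lemma 3(b), the procedure stops by trial
$$n_1=(M+1)\tau+LT(\theta)+CL\|\tilde\theta-\theta\|+Cw,$$
provided that $n_1\le\tau'$. If $(M+1)\tau\le L$, then $n_1\le n_0<\tau'$. Otherwise $n_1\le C\tau\le\tau'$. So the proviso always holds.

The exceptional events contribute $O(1)$ to $E_\theta N$. Taking expectations and using (10.2) proves (a).

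(b) Let $\theta_0$ be the split tie, with classes $\mathcal A'$ and $\mathcal A''$. Their sets of optimal designs at $\theta_0$ are compact and disjoint. Choose a small $\eta>0$ such that the distance between these sets, in the sum norm, exceeds $10\eta$.

By compactness, there are an $\eta'\in(0,\eta)$ and a neighborhood of $\theta_0$ in $K$ with the following property. If $\theta$ is in the neighborhood and
$$\Psi_a(\theta,\lambda)\ge(1-2\eta')/T(\theta),\tag{10.3}$$
then $a\in\mathcal A(\theta_0)$, and $\lambda$ is within $\eta$ of a design optimal for $a$ at $\theta_0$.

Run the procedures for all levels on one realization of the sampling rule. For level $e^{-s}$, let $N_s$, $a_s$ and $\lambda_s$ be the sample size, the action and the final sampling proportions. By Lemma 2 and attainability, with $s'=s-C(s\log s)^{1/2}$,
$$E_\theta[N_s-s'T(\theta)]^+\le Cs\,\xi(s).\tag{10.4}$$
Let $\mathcal E_s$ be the event that $|N_s-sT(\theta)|\le\eta'sT(\theta)$ and that $(a_s,\lambda_s)$ satisfies (10.3). Lemma 2, (10.4) and Markov's inequality give, for large $s$,
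$$P_\theta(\mathcal E_s^c)\le C\xi(s).\tag{10.5}$$

*The class at level $L$.* Put $\epsilon=D\xi(L)$, where $D$ is a large constant. By R1 there are states $\theta'$ and $\theta''$ within $\epsilon$ of $\theta_0$ such that
$$T_a(\theta')\ge T(\theta')+b\epsilon\quad(a\notin\mathcal A'),\qquad T_a(\theta'')\ge T(\theta'')+b\epsilon\quad(a\notin\mathcal A'').$$
By (6.2) and (10.4), $P_{\theta'}[a_L\notin\mathcal A']\le C/D+o(1)$, and similarly for $\theta''$. Fix $D$ so that both probabilities are at most $\frac1{10}$ for large $L$.

*The class rarely changes between levels.* Let $s_j=L(1+\eta)^{-j}$ for $0\le j\le J$, where $s_J$ is the last term which is at least $\delta\epsilon^{-2}$. The small constant $\delta$ is chosen below. Note that $s_J\to\infty$ and $s_J=O(L^{1/2})$.

On $\mathcal E_{s_j}\cap\mathcal E_{s_{j+1}}$, the ratio of the smaller sample size to the larger is at least $1-4\eta$. One sample is an initial part of the other, so $\lambda_{s_j}$ and $\lambda_{s_{j+1}}$ differ by at most $8\eta$. The actions $a_{s_j}$ and $a_{s_{j+1}}$ must therefore belong to the same class.

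Let $\mathcal F$ be the event that $N_{s_J}\le2Hs_J$ and $a_{s_J}\in\mathcal A'$. By (10.5),
$$P_{\theta'}(\mathcal F)\ge\tfrac9{10}-C\sum_j\xi(s_j),\qquad P_{\theta''}(\mathcal F)\le\tfrac1{10}+C\sum_j\xi(s_j).$$

*The class at level $s_J$ carries little information.* The event $\mathcal F$ depends on at most $2Hs_J$ observations. Their Kullback–Leibler number between $\theta'$ and $\theta''$ is at most $Cs_J\epsilon^2\le C\delta$. For a small $\delta$, the two probabilities of $\mathcal F$ differ by at most $\frac1{10}$. Hence
$$b\le\sum_{j=0}^J\xi(s_j)\le\xi(s_J)+\frac1{\log(1+\eta)}\int_{s_J}^L\xi(s)\,\frac{ds}s.$$
The ratio of $s_J$ to $\xi(L)^{-2}$ is bounded above and away from zero, and $\xi$ tends to zero. Replacing the lower limit of the integral by $\xi(L)^{-2}$ therefore changes it by $o(1)$. This proves (10.1). ∎

**11. Two examples.** Both have normal observations with unit variance, so A1, A2 and R3 hold.

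(a) *The prototype.* Here $\Omega_a=\{\varphi\in\Theta:\varphi_a\le0\}$. On $(\frac12,2)^2$ we have $\Psi_a(\theta,x)=x_a\theta_a^2/2$. Hence
$$G_1(\theta,t)=\max(t_1,2/\theta_1^2)+t_2,$$
and symmetrically for $G_2$. Every tie $(m,m)$ in this square is regular, blocked and split, and $\chi=64/m^6$.

Multiplying all the $v_a$ by $k^3$ multiplies $V$ by $k^2$, as one sees by rescaling $h$ and time. Thus $V(m,m)=V_0/m^2$, where $\frac12\le V_0\le\frac{12}5$ by Lemma 5. For $K=[m_0,m_1]^2$ with $\frac12<m_0<m_1<2$, Theorem 3 gives
$$\Delta_K(c)\sim V_0\,m_0^{-2}\,[\log(1/c)]^{2/3}.$$

(b) *Selecting a nearly best population.* There are $M\ge3$ populations, whose vector of means lies in a cube $\Theta$. Action $a$ is wrong if $\theta_j\ge\theta_a+\epsilon$ for some $j$. Let $O$ consist of the states farther than $\epsilon$ from the boundary of the cube.

For $\theta\in O\setminus\Omega_a$, put $q_j=(\theta_a-\theta_j+\epsilon)^2/2$. The condition $\Psi_a(\theta,x)\ge1$ says that $1/x_a+1/x_j\le q_j$ for all $j\ne a$. Therefore
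$$T_a(\theta)=\min_{0<y<\min_{j\ne a}q_j}\Big[\frac1y+\sum_{j\ne a}\frac1{q_j-y}\Big].$$
The bracket has a positive second derivative in $y$. So $T_a$ is smooth, and the optimal allocation is unique, smooth and positive. This gives R2 with $r_a=0$.

Comparison of the $q_j$ shows that $\mathcal A(\theta)$ is the set of populations with the largest mean. At a tie, the derivatives $\partial T_a/\partial\theta_j$, for tied $a$ and $j$, have one negative value when $j=a$ and one positive value when $j\ne a$. This gives R1. Every tie in $O$ is thus regular, and none is blocked.

On the other hand, the allocation optimal for $a$ satisfies $x_a^2=\sum_{j\ne a}x_j^2$. Since $M\ge3$, its coordinate $x_a$ is strictly the largest. Different actions therefore have different optimal designs, and every tie in $O$ is split.

Let $K\subset O$ be compact, with a tie in its interior. A procedure which uses $c$ in choosing its experiments can keep the excess on $K$ to $O((L\log L)^{1/2})$. No fixed sampling rule can keep it even to $O(L/(\log L)^{1+\delta})$, for any $\delta>0$, whatever stopping rules are used.

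**12. Concluding remarks.** (a) For the models considered here, the conclusion of Albert's uniform theorem does extend through the indifference zone. At a split tie, however, a relative error which falls like a power of $\log(1/c)$ requires that $c$ enter the choice of experiments.

(b) When no tie is blocked, we have not determined the exact order of the remainder. Square-root terms occur already with finitely many states [17].

(c) The coefficient $V$ is given as the value of a game, and we have no closed form for it. For a tie between two actions, Lemma 5 determines it within a factor of five.

(d) The closed sets $\Omega_a$ have been assumed to have no common point. Hypotheses which touch, so that $T$ is unbounded, are not covered.
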